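\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{The Matrix--Vector Complexity of High-Accuracy Sampling\\
of Dissipative Linear Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many products with $L$ and $L^T$ are needed to sample the
solution of $dX_t=LX_t\,dt+B\,dW_t$ when the numerical range of $L$ lies in a
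given compact convex subset of the closed left half-plane. For every such set
we give an explicit formula that determines the worst-case cost up to
logarithmic factors, provided that the equation is stiff and that the
dimension and the inverse accuracy are at least polynomial in the scaled size
of the set. The lower bound holds for all adaptive randomized algorithms,
already for $B=I$, and also at total variation distance $1/2$. We obtain
matching bounds in the same sense for linear systems and, up to the
relaxation time, for the action of the matrix exponential. For nonsymmetric
$L$, sampling can be polynomially harder than solving. If the symmetric part
has spectrum in $[-K,-1]$ and the skew-symmetric part has norm at most
$\sqrt K$, then up to logarithms a linear system costs $K^{1/2}$ products and
a stationary sample costs $K^{3/4}$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
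%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Linear stochastic differential equations (SDEs) serve as priors in
statistical models and arise as discretizations of stochastic partial
differential equations~\cite{LPS,SS}. Monte Carlo computations with such
models require many samples of the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:sde}
  dX_t=LX_t\,dt+B\,dW_t,\qquad L,B\in\R^{n\times n},\quad X_0\in\R^n .
\end{equation}
For large $n$ the covariance of $X_t$ cannot be formed, and $L$ is often
available only through its products with vectors.

Koskela and Relton~\cite{KR} proposed to sample \eqref{eq:sde} by applying
functions of $L$ to the Karhunen--Lo\`eve coefficients of $W$. They bounded
these functions through the numerical range of $L$ and obtained a mean square
error $O(n/m)$ from $m$ terms for negative semidefinite $L$. They also wrote
the sample in terms of the exponential of an augmented matrix, which couples
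$L$ to a family of plane rotations. Their aim was to make a sample as cheap
as possible. Here we determine how cheap it can be, given a bound on the
numerical range.

For symmetric $L$ and $B=I$ the stationary law is
$\mathcal N(0,-\frac12L^{-1})$, and the question is well understood. Up to a
logarithm, the cost in high dimension is the square root of the condition
number, the same as for a linear system. This was shown by Chewi, de Dios
Pont, Li, Lu and Narayanan~\cite{Chewi} and sharpened by Zhou and
Suzuki~\cite{ZS}. Derezi\'nski, Epperly and Meyer~\cite{DEM} determined the
cost of general linear systems in terms of the condition number, and gave
lower bounds for functions of symmetric matrices. Further lower bounds for
transpose-free solvers are in~\cite{CEMMU}. We know of no corresponding
result for \eqref{eq:sde} with nonsymmetric $L$.

Our answer is as follows. Let $K$ be the largest damping rate allowed by the
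bound on the numerical range, and let $h(\lambda)$ be the largest frequency
allowed at damping rate at most $\lambda$. Let $\tau$ be, up to a constant,
the smaller of $t$ and the relaxation time. Put
\begin{equation}\label{eq:Q}
  Q(\sigma)=\tau\min_{\lambda\ge\sigma}\sqrt{K+\lambda}\,
  \Big(\sqrt\sigma+\frac{h(\lambda)}{\sqrt\lambda}\Big),
  \qquad \sigma_*=\frac1\tau+h\Big(\frac1\tau\Big).
\end{equation}
Suppose that $K\tau$ exceeds an absolute constant, and that $n$ and the
inverse accuracy are at least a fixed power of $\tau(K+h(K))$. Then the
worst-case numbers of products with $L$ and $L^T$ are, up to logarithmic
factors,
\begin{itemize}
\item $Q(\sigma_*)$ for a sample of $X_t$;
\item $Q(\sigma_*)$ for the mean $\ee^{tL}X_0$, if $t$ is at most the
  relaxation time;
\item $Q(1/\tau)$ for a linear system with matrix $L$, where $\tau$ is taken
  for $t=\infty$.
\end{itemize}
The precise statements are Lemma~\ref{lem:solver} and
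Theorems~\ref{thm:upper} and~\ref{thm:lower}. The quantities $Q(\sigma_*)$
and $Q(1/\tau)$ agree for symmetric matrices, but differ polynomially for
rectangles and for wide sectors.

The main step is the lower bound. The usual reduction of adaptive algorithms
to block Krylov methods~\cite{Chewi,DEM} charges for the degree of a
polynomial, but not for the number of vectors to which it is applied. We need
the product of the two. We obtain it by attaching to every algorithm a
determinant which is a polynomial of degree at most the number of queries. We
then use a transposed form of the augmented matrix of~\cite{KR} to make one
sample of $X_t$ contain many samples of a smaller Gaussian. The closest
earlier result of this kind that we know is the lower bound of Simchowitz, El
Alaoui and Recht~\cite{SER} for computing $r$ eigenvectors. It is linear in
$r$ and uses a different determinant in a planted model.

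Section~\ref{sec:det} sets up the model and treats linear systems and the
exponential function. The sampler is given in section~\ref{sec:method} and
the lower bounds in section~\ref{sec:lower}. We work out examples in
section~\ref{sec:examples} and conclude in section~\ref{sec:concl}. The
longer proofs are in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deterministic problems}\label{sec:det}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The numerical range and the cost function}

We write $\norm{\cdot}$ for the Euclidean and spectral norms,
$\norm{\cdot}_F$ for the Frobenius norm, and
$\mathcal F(L)=\{x^*Lx: x\in\mathbb C^n,\ \norm x=1\}$ for the numerical
range. The letters $c$ and $C$ denote positive absolute constants, which may
change from line to line. The constants in $O(\cdot)$ are also absolute.

\begin{defn}\label{def:class}
Let $\Omega\subset\{\re z\le0\}$ be nonempty, compact, convex and symmetric
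about the real axis. Put
\[
 \mu=\min_{z\in\Omega}(-\re z),\qquad K=\max_{z\in\Omega}(-\re z),\qquad
 h(\lambda)=\max\{|\im z|: z\in\Omega,\ -\re z\le\lambda\}
\]
for $\lambda\ge\mu$. For $t\in(0,\infty]$, with $\mu>0$ if $t=\infty$, put
\[
 \tau=(2\mu+1/t)^{-1},\qquad \Lambda=2+\tau\max_{z\in\Omega}|z| ,
\]
and define $\sigma_*$ and $Q(\sigma)$, $\sigma\ge1/\tau$, by \eqref{eq:Q}.
A real matrix $L$ is \emph{admissible} if $\mathcal F(L)\subset\Omega$.
\end{defn}

The symmetry of $\Omega$ is no restriction, since $L$ is real. We assume
throughout that $K\tau\ge1$. An algorithm knows all data except $L$, and
learns about $L$ through \emph{products} $x\mapsto Lx$ and $x\mapsto L^Tx$.
It may be adaptive and randomized, and it uses exact real arithmetic. Its
cost is the largest number of products in any run.

Rescaling time replaces $(L,B,t)$ by $(\tau L,\sqrt\tau B,t/\tau)$ and
preserves $\Lambda$, $Q(\sigma_*)$ and $Q(1/\tau)$. In all lemmas and proofs
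we therefore take
\begin{equation}\label{eq:norm}
  \tau=1,\qquad\text{so that}\qquad \mu\le\tfrac12,\quad t\ge1,\quad K\ge1 .
\end{equation}

\begin{lem}\label{lem:geom}
The function $h$ is concave and nondecreasing, and the following hold.
\begin{enumerate}
\item[(i)] If $1\le x\le y$, then $h(y)\le2(y/x)h(x)$ and
  $Q(x)\le Q(y)\le2(y/x)Q(x)$.
\item[(ii)] $|z|\le2\sigma_*\max\{1,-\re z\}$ for $z\in\Omega$.
\item[(iii)] $-x+\ii y\in\Omega$ whenever $\mu\le x\le K/2$ and
  $|y|\le h(x)/2$.
\item[(iv)] $Q(\sigma_*)\le3\,Q(\min\{\sigma_*,K\})$.
\end{enumerate}
\end{lem}
\begin{proof}
Concavity follows from the convexity of $\Omega$. It gives
$h(x)\ge\frac{x-\mu}{y-\mu}h(y)\ge\frac x{2y}h(y)$. The function $Q$ is
clearly nondecreasing. If $\lambda$ attains the minimum for $Q(x)$, then
$(y/x)\lambda$ gives the stated bound for $Q(y)$. Part (ii) follows from (i)
and $|z|\le-\re z+h(-\re z)$. For (iii), join $-K\in\Omega$ to the two points
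$-x_0\pm\ii h(x)\in\Omega$ with $x_0\le x$. For (iv), let $\sigma_*>K$.
Taking $\lambda=\sigma_*$ gives $Q(\sigma_*)\le\sqrt2(1+2h(K))$, whereas
$Q(K)\ge K+h(K)$.
\end{proof}

\subsection{Shifted linear systems}

We first show that one implicit time step of length $1/\gamma$ costs about
$Q(\gamma)/\gamma$ products. When $\Omega$ is a rectangle, a rate of this
form is known from accelerated splitting methods~\cite{CW}. We reduce the
general case to a rectangle by a polynomial preconditioner.

\begin{lem}\label{lem:solver}
Let $L$ be admissible, $\gamma\ge1$ and $0<\veps\le\frac12$. Let
$T=\gamma I-L$, or let $T=-L$ with $\gamma=1$ and $\mu=\frac12$. There is a
polynomial $R$ in $L$ and $L^T$ with $\norm{R-T^{-1}}\le\veps/\gamma$ which
can be applied to a vector with
\[
  O\big(\gamma^{-1}Q(\gamma)\log\Lambda\,\log(1/\veps)\big)
\]
products.
\end{lem}
\begin{proof}
Write $-L=S+A$ with $S$ symmetric and $A$ skew-symmetric, and let
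$\lambda\ge\gamma$ attain the minimum in $Q(\gamma)$. Chebyshev approximation
of $x^{-1/2}$ on $[1,1+K/\lambda]$ (see \cite[Ch.~8]{Tref}) gives a
polynomial $P$ in $S$, of degree $O(\sqrt{1+K/\lambda}\,\log\Lambda)$, with
\[
  \tfrac12(I+S/\lambda)^{-1/2}\preceq P\preceq(I+S/\lambda)^{-1/2}.
\]
Write $PTP=S'+A'$ in the same way. The symmetric part of $T$ lies between
$\frac13(\gamma I+S)$ and $\gamma I+S$, so $aI\preceq S'\preceq\lambda I$
with $a=\gamma/12$. For a complex unit vector $x$, Lemma~\ref{lem:geom}(i)
gives
\[
  |x^*Ax|\le h(x^*Sx)\le2h(\lambda)\,x^*(I+S/\lambda)x .
\]
Hence $\norm{A'}\le2h(\lambda)$.

Put $\Gamma=(a(S'-aI))^{1/2}$ and
$\mathcal A=\left[\begin{smallmatrix}A'&\Gamma\\-\Gamma&0\end{smallmatrix}\right]$.
This matrix is skew-symmetric, and its norm is at most
$\rho=2h(\lambda)+\sqrt{a\lambda}$. By the Schur complement formula,
$(S'+A')^{-1}$ is the $(1,1)$-block of
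\[
  (aI+\mathcal A)^{-1}=(aI-\mathcal A)(a^2I-\mathcal A^2)^{-1}.
\]
The Chebyshev iteration on $[a^2,a^2+\rho^2]$ approximates this matrix within
$\veps/\gamma$ by a polynomial in $\mathcal A$ of degree
$O((\rho/a)\log(1/\veps))$.

The square root $\Gamma$ is never needed, because $\mathcal A$ maps
$(x,\Gamma y)$ to $(A'x+\Gamma^2y,\Gamma(-x))$ and we may store only $(x,y)$.
Each such step costs $O(1+\deg P)$ products. Finally, $T^{-1}=P(PTP)^{-1}P$,
$\norm P\le1$ and $(\rho/a)\sqrt{1+K/\lambda}=O(Q(\gamma)/\gamma)$.
\end{proof}

\subsection{Rational approximation of the exponential}

Rational approximation of the exponential with one repeated real pole is
classical; see~\cite{MN}, and \cite{XZ} for sectors. We need a version whose
degree is linear in the opening $\sigma_*$ of the region in
Lemma~\ref{lem:geom}(ii). It is proved in the appendix.

\begin{lem}\label{lem:rational}
Let $k\ge4$ be even and $0<u_0\le1$. Put
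\[
 \gamma=48k\sigma_*/u_0,\qquad w(z)=\frac{\gamma+z}{\gamma-z},\qquad
 d=\lceil4\cdot10^5k^3\sigma_*\rceil .
\]
There are continuous real functions $g_0,\dots,g_d$ on $[u_0,4ku_0]$, with
$|g_i|\le4^k$, such that
\[
 \Big|\ee^{uz}-\sum_{i=0}^dg_i(u)w(z)^i\Big|\le4d\,2^{-k},
 \qquad z\in\Omega,\quad u_0\le u\le4ku_0 .
\]
\end{lem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical method and its analysis}\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Approximation of the It\^o integral}

After reversing time in the Wiener process, the solution of \eqref{eq:sde} is
\begin{equation}\label{eq:sol}
  X_t=\ee^{tL}X_0+\int_0^t\ee^{uL}B\,dW_u .
\end{equation}
For $t=\infty$ the first term is omitted, and \eqref{eq:sol} has the
stationary law.

We keep the normalization \eqref{eq:norm} and fix an even $k\ge4$. Let
$I_0=[1,\min\{t,4k\}]$ and $I_j=[2^{-j},2^{1-j})$ for $1\le j\le k$. Let
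$\gamma_j$ and $g_{j,i}$ be given by Lemma~\ref{lem:rational} with
$u_0=2^{-j}$. Lemma~\ref{lem:solver} gives a matrix $\widehat w_j$ within
$8^{-k}$ of the Cayley transform $2\gamma_j(\gamma_jI-L)^{-1}-I$. Put
$G_u=\sum_ig_{j,i}(u)\widehat w_j^{\,i}$ for $u\in I_j$, and $G_u=0$ for all
other $u$. The sample is
\begin{equation}\label{eq:method}
 \widehat X=G_tX_0+\int_0^tG_uB\,dW_u
 =G_tX_0+\sum_{j=0}^k\sum_{i=0}^d\widehat w_j^{\,i}B\,\xi_{j,i},
 \qquad \xi_{j,i}=\int_{I_j}g_{j,i}(u)\,dW_u .
\end{equation}
The vectors $\xi_{j,i}$ are jointly Gaussian. Their covariances are scalar
integrals which do not involve $L$, so they can be drawn directly. Each inner
sum is evaluated by Horner's rule.

\begin{thm}\label{thm:upper}
Let $K\tau\ge1$ and $0<\veps\le\frac12$. For a suitable
$k=O(\log(\Lambda/\veps))$, the method \eqref{eq:method} uses
$O(Q(\sigma_*)\log^6(\Lambda/\veps))$ products with $L$, $L^T$ and $B$, and
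for every admissible $L$
\begin{equation}\label{eq:strong}
 \E\norm{X_t-\widehat X}^2\le\veps^2\big(\norm{X_0}^2+\tau\norm B_F^2\big).
\end{equation}
For $B=0$ it is a deterministic method for $\ee^{tL}X_0$. For $B=I$ and
$X_0=0$, total variation distance $\veps$ is reached with
$O(Q(\sigma_*)\log^6(n\Lambda/\veps))$ products.
\end{thm}
\begin{proof}
We use the inequality $\norm{f(L)}\le(1+\sqrt2)\max_{\mathcal F(L)}|f|$ of
Crouzeix and Palencia~\cite{CP}, valid for $f$ analytic near $\mathcal F(L)$.
Take $k\ge C\log(\Lambda/\veps)$, so that in particular $d\,8^{-k}\le1$. The
Cayley transform is a contraction, so replacing it by $\widehat w_j$ changes
each of its first $d$ powers by at most $3d\,8^{-k}$.
Lemma~\ref{lem:rational} now gives $\norm{\ee^{uL}-G_u}\le Cd^22^{-k}$ on
every $I_j$.

On $[0,2^{-k})$ the error is at most $1$. If $t>4k$, then $\mu\ge\frac14$,
and the error for $u>4k$ is at most $\ee^{-u/4}$. Since $d=O(k^3\Lambda)$,
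our choice of $k$ gives
\begin{equation}\label{eq:kernel}
 \norm{\ee^{tL}-G_t}\le\veps,\qquad
 \int_0^t\norm{\ee^{uL}-G_u}^2\dd u\le\veps^2 .
\end{equation}
The It\^o isometry gives \eqref{eq:strong}.

There are $O(kd)=O(k^4\sigma_*)$ applications of $B$ and of the matrices
$\widehat w_j$. By Lemmas~\ref{lem:solver} and~\ref{lem:geom}(i), each costs
$O(k^2Q(\sigma_*)/\sigma_*)$ products. This proves the cost bound.

Let $B=I$ and $X_0=0$, and let $\Sigma$ and $\widehat\Sigma$ be the exact and
computed covariances. Then
$\Sigma\succeq\int_0^1\ee^{-2Ku}\dd u\,I\succeq I/(4K)$. By
\eqref{eq:kernel},
$|(v^T\Sigma v)^{1/2}-(v^T\widehat\Sigma v)^{1/2}|\le\veps\norm v$ for all
$v$. If $\veps\sqrt K\le c$, the eigenvalues of $\Sigma^{-1}\widehat\Sigma$
are therefore $1+O(\veps\sqrt K)$, and Pinsker's inequality bounds the total
variation distance by $O(\veps\sqrt{nK})$. Now replace $\veps$ by
$c\,\veps/\sqrt{nK}$.
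\end{proof}

\subsection{Rectangles}

For rectangles that are not too thin, neither the logarithms nor the
transpose are needed. The proof, given in the appendix, inserts the Faber
series of the exponential into \eqref{eq:sol}. Estimates of this kind for
$\ee^{tL}v$ are known~\cite{BR,WY}.

\begin{thm}\label{thm:faber}
Let $\Omega=[-K,0]+\ii[-M,M]$, $t<\infty$ and $0<\veps\le\frac12$, and
suppose that $\log(\Lambda/\veps)\le Mt\le Kt$. Then \eqref{eq:strong} can be
achieved with at most $10\,t\sqrt{KM}$ products with $L$ and none with $L^T$.
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds using an augmented matrix}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now show that only logarithmic factors can be saved in
Lemma~\ref{lem:solver} for $T=-L$ and in Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let
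$\Omega$ and $t$ be as in Definition~\ref{def:class}, and suppose that
$K\tau\ge C$, $n\ge\Lambda^C$ and $0\le\veps\le\Lambda^{-C}$. Consider an
adaptive randomized algorithm that uses at most $q$ products with $L$ and
$L^T$.
\begin{enumerate}
\item[(a)] Let $B=I$ and $X_0=0$. Suppose that for every admissible
 $L\in\R^{n\times n}$ the output $\widehat X$ can be coupled with $X_t$ so
 that $\norm{\widehat X-X_t}\le\veps\sqrt{n\tau}$ with probability at least
 $\frac12$. Then $q\ge c\,Q(\sigma_*)$.
\item[(b)] Let $\mu t\le1$. Suppose that for every admissible $L$ and every
 $v\in\R^n$ the output is within $\veps\norm v$ of $\ee^{tL}v$ with
 probability at least $\frac12$. Then $q\ge c\,Q(\sigma_*)$.
\item[(c)] Let $t=\infty$. Suppose that for every admissible $L$ and every
 $v\in\R^n$ the output is within $\veps\tau\norm v$ of $L^{-1}v$ with
 probability at least $\frac12$. Then $q\ge c\,Q(1/\tau)$.
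\end{enumerate}
\end{thm}

The hypothesis of (a) holds if the total variation error is at most
$\frac12$. It also holds if the mean square error is at most
$\veps^2n\tau/2$. The rest of this section prepares the proof, which is
completed in the appendix.

\subsection{Queries to a random orthogonal matrix}

In our examples the only unknown part of $L$ is a Haar distributed orthogonal
matrix $U\in\R^{N\times N}$. A \emph{query} is a product with $U$ or $U^T$.
Haar matrices are used for lower bounds in \cite{DEM,ZS}, where the following
description of the conditional law can also be found.

Known components can be subtracted from a query, and a redundant query can be
replaced by a new one. We may thus assume that after $k$ queries the
algorithm knows orthonormal vectors $x_1,\dots,x_k$ and $y_1,\dots,y_k$ with
$Ux_i=y_i$. Given the past, including the algorithm's own randomness, $U$ is
uniform subject to these equations. This follows by induction from the
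invariance of Haar measure. At step $k$ the algorithm chooses one of
$x_k,y_k$, and the other is uniform on the unit sphere of a subspace of
dimension $N-k+1$. Call this reply $o_k$. For $k\le N/2$ and any complex
vector $v$ determined by the past,
\begin{equation}\label{eq:fresh}
 \E(v^To_k\mid\text{past})=0,\qquad
 \E(|v^To_k|^2\mid\text{past})\le2\norm v^2/N .
\end{equation}
The known part of $U$ is $V_k=\sum_{i\le k}y_ix_i^T$. It is a contraction of
rank $k$.

For a $2\pi$-periodic $C^2$ function
$f(\theta)=\sum_jf_j\ee^{\ii j\theta}$ with scalar or matrix values, we write
$f(U)=\sum_jf_j\otimes U^j$ and call $f$ the \emph{symbol} of this matrix.

\begin{lem}\label{lem:haar}
Let $N\ge16$, $q\le N/4$ and $|\zeta|\le1-\rho$ with $\rho>0$. Let $v,v'$ be
real unit vectors determined by the algorithm after $q$ queries. Then
\begin{align}
 \E\big|v'^T\big((I-\zeta U)^{-1}-(I-\zeta V_q)^{-1}\big)v\big|
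   &\le4\rho^{-2}N^{-1/4},\label{eq:res}\\
 \E|\det(I-\zeta V_q)-1|^2&\le\exp\big(2q/(N\rho^2)\big)-1 .\label{eq:det}
\end{align}
Moreover, for a scalar symbol $f$,
\begin{equation}\label{eq:trace}
 \E|N^{-1}\tr f(U)-f_0|\le CN^{-1/2}\norm{f''}_\infty .
\end{equation}
\end{lem}
\begin{proof}
Let $R_k=(I-\zeta V_k)^{-1}$, so that $\norm{R_k}\le1/\rho$. We have
\[
 \det(I-\zeta V_k)=\det(I-\zeta V_{k-1})\,(1-\zeta x_k^TR_{k-1}y_k).
\]
By \eqref{eq:fresh}, the last factor has conditional mean $1$ and conditional
mean square at most $1+2/(N\rho^2)$. This gives \eqref{eq:det}.

For \eqref{eq:res}, continue with $l=\lfloor N^{1/4}\rfloor$ queries to $U$
which compute $Uv,\dots,U^lv$. Then $V_{q+l}^jv=U^jv$ for $j\le l$, and hence
\[
 \norm{(I-\zeta U)^{-1}v-R_{q+l}v}\le2(1-\rho)^{l+1}/\rho
 \le2\rho^{-2}N^{-1/4}.
\]
In the extra steps $y_k$ is the reply, and
$v'^T(R_k-R_{k-1})v=\zeta\,(v'^TR_{k-1}y_k)(x_k^TR_kv)$. By \eqref{eq:fresh}
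each of these $l$ terms has expected modulus at most $\rho^{-2}\sqrt{2/N}$.
This proves \eqref{eq:res}.

Finally, compute $U^jv$ for a fixed unit vector $v$ with $j\le N/2$ queries.
The result is a unit vector in the span of $y_1,\dots,y_j$, so
$\E|v^TU^jv|^2\le2j/N$. For $j>N/2$ this bound is trivial. Thus
$\E|N^{-1}\tr U^j|\le\sqrt{2|j|/N}$ for $j\ne0$, and \eqref{eq:trace} follows
from $|f_j|\le\norm{f''}_\infty/j^2$.
\end{proof}

\subsection{The cost of drawing several vectors}

Suppose that the covariance of $r$ Gaussian vectors has a symbol with a peak
of full rank and width $\delta$. The next theorem shows that drawing them
takes of order $r/\delta$ queries or more, so that the work cannot be shared
among the vectors. The peak may be polynomially small compared with a white
noise background $D$.

\begin{thm}\label{thm:sum}
There is an absolute constant $C_1$ with the following property. Let
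$C_0\ge1$, $a>0$ and $0<\delta\le1/(40C_0)$. Let $D\in\R^{r\times r}$ be
symmetric positive semidefinite. Let $F$ be a symbol with Hermitian positive
semidefinite $r\times r$ values and $F(-\theta)=\overline{F(\theta)}$, such
that
\begin{equation}\label{eq:peak}
 F(\theta)\succeq aI\quad\text{for }|\theta|\le\delta,\qquad
 \int_{-\pi}^\pi\norm{F(\theta)}\dd\theta\le C_0a\delta .
\end{equation}
Let $\omega\ge\max\{r,1/\delta,1/a,\norm D,\norm F_{C^2}\}$ and
$N\ge\omega^{C_1}$. Suppose that for every orthogonal $U$ the output
$\widehat Z$ of an algorithm with $q$ queries can be coupled with
$Z\sim\mathcal N(0,D\otimes I+F(U))$ so that
$\norm{\widehat Z-Z}\le\omega^{-C_1}\sqrt N$ with probability at least
$\frac13$. Then
\[
  q\ge\frac r{40C_0\delta}.
\]
\end{thm}
\begin{proof}
We may assume that $q\le\omega^2$. Let $U$ be Haar distributed, and arrange
$Z$ and $\widehat Z$ as $N\times r$ matrices. For $|\zeta|<1$ put
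\[
 \Phi_Z(\zeta)=\frac1NZ^T(I-\zeta U)^{-1}Z-D,\qquad
 \Psi(\zeta)=\frac1{2\pi}\int_{-\pi}^\pi
   \frac{F(\theta)^T}{1-\zeta\ee^{\ii\theta}}\dd\theta ,
\]
\[
 \widehat\Psi(\zeta)=\frac1N\widehat Z^T(I-\zeta V_q)^{-1}\widehat Z-D .
\]

\emph{Step 1: the function $\Psi$ grows quickly.} Let $b=a/(40\pi)$,
$\rho_1=1-20C_0\delta$ and $\rho_2=1-\delta$. The real part of
$(1-\rho_2\ee^{\ii\theta})^{-1}$ is positive, and it is at least
$1/(4\delta)$ for $|\theta|\le\delta$. By \eqref{eq:peak}, the Hermitian part
of $\Psi(\rho_2)$ is therefore at least $aI/(4\pi)$. Writing $s_{\min}$ for
the smallest singular value and using \eqref{eq:peak} again, we get
\begin{equation}\label{eq:gap}
 s_{\min}(\Psi(\rho_2))\ge10b,\qquad
 \norm{\Psi(\zeta)}\le b\quad\text{for }|\zeta|=\rho_1 .
\end{equation}

\emph{Step 2: $\widehat\Psi$ is close to $\Psi$ with positive probability.}
All suprema in this step are over $|\zeta|\le\rho_2$. By Cauchy's formula,
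such a supremum of an analytic function is at most $2/\delta$ times its mean
modulus on $|\zeta|=1-\delta/2$. It thus suffices to bound expectations at
single points of this circle. Note that $\omega\ge40$ and $b\ge\omega^{-3}$.

Given $U$, the $(j,i)$ entry of $\Phi_Z(\zeta)+D$ is a Gaussian quadratic
form. Its mean is $N^{-1}\tr f(U)$, where
$f(\theta)=(D_{ij}+F_{ij}(\theta))/(1-\zeta\ee^{\ii\theta})$. Its variance is
at most $C\omega^4/N$, because the covariance of $Z$ has norm at most
$2\omega$. By \eqref{eq:trace},
\[
 \E\sup\norm{\Phi_Z-\Psi}\le\omega^CN^{-1/2},\qquad
 \E\norm Z_F^2\le2\omega^2N ,
\]
with $C$ independent of $C_1$. If $C_1$ is large, then with probability at
least $\frac9{10}$ we have $\norm Z_F\le\omega^2\sqrt N$ and
$\sup\norm{\Phi_Z-\Psi}\le b/3$. Changing such a $Z$ by
$\omega^{-C_1}\sqrt N$ changes $\Phi_Z$ by at most
$3\omega^{3-C_1}\le b/3$. Use the coupling for each fixed $U$ and then
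average over $U$. With probability at least $\frac13-\frac1{10}$,
\[
 \norm{\widehat Z}_F\le2\omega^2\sqrt N,\qquad
 \sup\norm{\Phi_{\widehat Z}-\Psi}\le2b/3 .
\]

Now apply \eqref{eq:res} to all pairs of normalized columns of $\widehat Z$.
The expectation of $\sup\norm{\Phi_{\widehat Z}-\widehat\Psi}$ on the event
$\norm{\widehat Z}_F\le2\omega^2\sqrt N$ is at most $\omega^CN^{-1/4}$. By
\eqref{eq:det}, the same bound holds for $\E\sup|\det(I-\zeta V_q)-1|$. For
large $C_1$, Markov's inequality shows that with positive probability
\begin{equation}\label{eq:close}
 \sup\norm{\widehat\Psi-\Psi}\le b,\qquad
 \sup|\det(I-\zeta V_q)-1|\le\tfrac13 .
\end{equation}
Fix such an outcome.

\emph{Step 3: a polynomial of degree at most $q$.} Consider
\[
 p(\zeta)=\det\begin{bmatrix}I-\zeta V_q&\widehat Z/\sqrt N\\
   \widehat Z^T/\sqrt N&D\end{bmatrix}
 =(-1)^r\det(I-\zeta V_q)\det\widehat\Psi(\zeta).
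\]
The coefficient of $\zeta$ in the block matrix has rank $q$, so $p$ is a
polynomial of degree at most $q$. By \eqref{eq:gap} and \eqref{eq:close},
\[
 |p(\rho_2)|\ge\tfrac23(9b)^r,\qquad
 \max_{|\zeta|=\rho_1}|p(\zeta)|\le\tfrac43(2b)^r .
\]
The maximum principle for $p(\zeta)/\zeta^q$ on $|\zeta|\ge\rho_1$ gives
$(\rho_2/\rho_1)^q\ge\frac12(9/2)^r\ge2^r$. Since $20C_0\delta\le\frac12$, we
have $\rho_2/\rho_1\le2^{40C_0\delta}$, and the claim follows.
\end{proof}

\subsection{The augmented drift}\label{sec:drift}

We keep the normalization \eqref{eq:norm}. For $1\le\sigma\le K/8$ put
\[
 \kappa=\frac K8,\qquad
 \beta=\frac{\sqrt\kappa}{16}\min_{\sigma\le\lambda\le K}
   \frac{h(\lambda)}{\sqrt\lambda},\qquad
 \delta=\frac\sigma{\max\{\sqrt{\sigma\kappa},\beta\}} .
\]
The unknown block of the drift is $-H$, where
\begin{equation}\label{eq:H}
 H=s(U),\qquad s(\theta)=\sigma+\kappa(1-\cos\theta)+\ii\beta\sin\theta .
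\end{equation}
This is a real normal matrix whose spectrum lies on an ellipse. A product
with $H$ or $H^T$ takes two queries.

\begin{lem}\label{lem:ellipse}
We have $\sigma\le\re s\le3K/8$ and $|\im s|\le h(\re s)/8$, and $-H$ is
admissible. Moreover $\sigma/\delta\ge c\,Q(\sigma)$, and
\[
 |s(\theta)|\le3\sigma\quad\text{for }|\theta|\le\delta,\qquad
 \int_{-\pi}^\pi|s(\theta)|^{-2}\dd\theta\le2\pi\delta/\sigma^2 .
\]
\end{lem}
\begin{proof}
The inequality $\sin^2\theta\le2(1-\cos\theta)$ gives
\[
 |\im s|\le\beta\sqrt{2\re s/\kappa}\le h(\re s)/8,\qquad
 |s|^2\ge\sigma^2(1+\delta^{-2}\sin^2\theta).
\]
The first bound and Lemma~\ref{lem:geom}(iii) give admissibility, and the
second gives the integral. The bound on $\sigma/\delta$ follows by
restricting the minimum in \eqref{eq:Q} to $\lambda\le K$. The other claims
are immediate.
\end{proof}

To obtain many vectors from one sample, we let the unknown block drive a
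family of damped rotations. For $m\ge1$ let $r=2m$ and
\[
 \Theta=\mathrm{diag}(\pi,3\pi,\dots,(2m-1)\pi),\qquad
 J=\begin{bmatrix}0&-\Theta\\\Theta&0\end{bmatrix},\qquad
 e=\frac1{\sqrt m}\begin{bmatrix}\mathbf 1\\0\end{bmatrix}\in\R^r .
\]
These are the Karhunen--Lo\`eve frequencies of the interval $[0,\frac12]$.
With $\eta=\frac14$ we define
\begin{equation}\label{eq:aug}
 L_2=\begin{bmatrix}-H&0\\\eta e\otimes I&(J-I)\otimes I\end{bmatrix},\qquad
 L_3=\begin{bmatrix}(J-I)\otimes I&0&0\\\eta e^T\otimes I&-H&0\\
      0&\eta e\otimes I&(J-I)\otimes I\end{bmatrix}.
\end{equation}
Apart from the damping and the Kronecker factors, $L_2^T$ has the form of the
augmented matrix in~\cite{KR}. There the rotations feed an expansion of the
noise into the system. Here they record $r$ expansion coefficients of the
path of the first block.

In the appendix we take $\sigma=10^4r$ and show that these coefficients have
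a covariance symbol comparable to $|s|^{-2}I/r$, plus a constant. We can take
$r$ of order $\min\{\sigma_*,K\}$ without leaving $\Omega$, and
Theorem~\ref{thm:sum} then gives part (a) of Theorem~\ref{thm:lower}. The
matrix $L_3$ gives part (b) in the same way. Sets that are too thin to
contain the rotations are handled by $-H$ alone.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The table evaluates \eqref{eq:Q} up to absolute constants for $\tau=1$. In
each row $h$ is prescribed on $[\mu,K]$. Under the hypotheses of
Theorem~\ref{thm:lower}, the entries are the worst-case costs up to
logarithmic factors.

\begin{center}
\begin{tabular}{llcc}
\hline
$\Omega$ & $h(\lambda)$ & linear system, $Q(1)$ & sample, $Q(\sigma_*)$\\
\hline
interval & $0$ & $\sqrt K$ & $\sqrt K$\\
parabola & $P\sqrt\lambda$, \ $1\le P\le\sqrt K$ & $P\sqrt K$ & $P\sqrt K$\\
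sector & $a\lambda$, \ $1\le a\le K$ & $a\sqrt K$ & $a^{3/2}\sqrt K$\\
rectangle & $M$, \ $1\le M\le K$ & $\sqrt K+M$ & $\sqrt{KM}$\\
\hline
\end{tabular}
\end{center}

\textbf{Example 1.} Sectorial matrices with vertex $0$ and half-angle
$\alpha$, a class considered in~\cite{KR}, have $a=\tan\alpha$. For every
fixed angle the cost is $\sqrt K$ up to logarithms, as in the symmetric case.
As the sector opens, sampling becomes more expensive than solving by the
factor $\sqrt{\tan\alpha}$.

\textbf{Example 2.} For $\Omega=[-K,0]+\ii[-M,M]$, suppose that the
hypotheses of Theorems~\ref{thm:faber} and~\ref{thm:lower} both hold, the
latter with $2\veps$ in place of $\veps$. Then the cost of achieving
\eqref{eq:strong} is of exact order $t\sqrt{KM}$, with no logarithmic
factors. The same holds for the cost of computing $\ee^{tL}v$.

\textbf{Example 3.} Let $\Omega=[-K,-1]+\ii[-\sqrt K,\sqrt K]$ with $K$
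large, and consider $dX_t=(LX_t+v)\,dt+dW_t$. The stationary mean $-L^{-1}v$
can be found within $\veps\norm v$ with $O(\sqrt K\log K\log(1/\veps))$
products. If $n\ge K^C$, a stationary sample within total variation distance
$\frac12$ requires $cK^{3/4}$ products in the worst case, even for $v=0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For stiff dissipative linear SDEs in high dimension, we have determined the
worst-case cost of an accurate sample up to logarithmic factors, for every
convex bound on the numerical range. The cost is the product of two terms.
One is the number $\sigma_*\tau$ of time steps that resolve the slowly
decaying oscillations, and the other is the cost of one implicit step.

The constants and logarithmic powers have not been optimized, and we make no
claim about performance in floating point arithmetic. The lower bounds do not
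apply to methods that use the entries or the sparsity pattern of $L$. We
leave open the cost at constant relative mean square error, and the smallest
dimension in which the lower bounds hold.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rational}}]
Put $y=(1+w)/2=\gamma/(\gamma-z)$. We use the maximally flat filter familiar
from wavelet theory~\cite{Daub},
\[
 \varphi(y)=\sum_{i=k}^{2k-1}\binom{2k-1}iy^i(1-y)^{2k-1-i}.
\]
Every term of $\varphi$ contains $y^k$. Every term of the complementary
binomial sum $1-\varphi$ contains $(1-y)^k$. For $\re z\le0$ we have
$|y|\le1$ and $|1-y|\le\min\{1,|z|/\gamma\}$. Hence
\[
 |\varphi|\le4^k,\qquad|1-\varphi|\le\min\{4,4|z|/\gamma\}^k .
\]
Let $z\in\Omega$. If $-\re z\le3k/u_0$, then $|z|\le\gamma/8$ by
Lemma~\ref{lem:geom}(ii). Otherwise $|\ee^{uz}|\le\ee^{-3k}$. In both cases
the function
\[
 g(w)=\exp\Big(u\gamma\,\frac{w-1}{w+1}\Big)\varphi\Big(\frac{1+w}2\Big)
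\]
satisfies $|\ee^{uz}-g(w(z))|\le2^{-k}$. Let $g_i(u)$ be its Taylor
coefficients at $w=0$. They are real, continuous in $u$ and bounded by $4^k$.

It remains to bound the tail of the Taylor series. Let $|w_0|<1$ and
$\rho=|1+w_0|$. Consider the disc about $w_0$ of radius
$\varrho=\rho^2/(16u\gamma)\le\rho/8$. On this disc
\[
 \re\Big(u\gamma\,\frac{w-1}{w+1}\Big)=u\gamma\,\frac{|w|^2-1}{|1+w|^2}
 \le u\gamma\,\frac{3\varrho}{(\rho/2)^2}<1 ,
\]
and also $|y|\le\rho\le2$ and $|1-y|\le2$. Thus $|g|\le\ee(8\rho)^k$ there.
With $l=k/2$, Cauchy's estimate gives
$|g^{(l)}(w_0)|/l!\le\ee(1024u\gamma)^l$, uniformly in the unit disc. The
Taylor coefficients of $g^{(l)}/l!$ are $\binom ilg_i(u)$, and
$\binom il\ge(i/l)^l$. Since $d\ge2048ku\gamma$, we get for $i>d$
\[
 |g_i(u)|\le\ee\,(512ku\gamma/i)^{k/2}\le\ee\,2^{-k}(d/i)^2 .
\]
The tail is therefore at most $\ee\,d\,2^{-k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:faber}}]
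Here $\tau=t=1$ and $1\le M\le K$. Let $\gamma=K+M$ and
$v=\sin\vartheta=\sqrt{M/\gamma}$ with $0<\vartheta<\pi/2$. The
Schwarz--Christoffel map
\[
 z'(w)=\gamma\big(1-2\cos(2\vartheta)w^{-2}+w^{-4}\big)^{1/2},\qquad z(1)=0,
\]
takes $|w|>1$ onto the exterior of a rectangle. This rectangle is symmetric
about the real axis, and its right side lies on the imaginary axis. We have
$|z'(\ee^{\ii\phi})|=2\gamma|\sin^2\vartheta-\sin^2\phi|^{1/2}$. Substituting
$\sin\phi$ on $[0,\vartheta]$ and $\cos\phi$ on $[\vartheta,\pi/2]$ shows
that the half-height is at least $\frac\pi2\gamma\sin^2\vartheta\ge M$ and
the half-width is at least $\frac\pi2\gamma\cos^2\vartheta\ge K$. So the
rectangle contains $\Omega$.

The image of $|w|=\ee^v$ is a convex curve symmetric about the real axis, so
its rightmost point is
\[
 z(\ee^v)=\int_0^v2\gamma(\sinh^2x+v^2)^{1/2}\dd x\le4\gamma v^2=4M .
\]
Let $\ee^{uz}=\sum_jc_j(u)F_j(z)$ be the Faber series for the rectangle. The
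$c_j(u)$ are Laurent coefficients of $\ee^{uz(w)}$. They are real, and
$|c_j(u)|\le\ee^{4M-jv}$ for $0\le u\le1$. Beckermann~\cite{Be} proved that
$\norm{F_j(L)}\le2$ for the Faber polynomials of any compact convex set
containing $\mathcal F(L)$. The partial sum $G_u$ of degree
$d=\lceil6M/v\rceil\le10\sqrt{KM}$ thus satisfies
\[
 \norm{\ee^{uL}-G_u}\le2\ee^{-2M}/v\le\veps .
\]
This gives \eqref{eq:kernel} and hence \eqref{eq:strong}. The resulting
sample has the form $\sum_{j\le d}L^jb_j$, with Gaussian vectors $b_j$ that
do not depend on $L$. Horner's rule evaluates it with $d$ products.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use \eqref{eq:norm} and the notation of section~\ref{sec:drift}.

\emph{Common setup.} In each case below $1\le r\le\sigma\le K/8$. We take
$N=\lfloor n/(2r+1)\rfloor$ and pad the drift to size $n$ with a diagonal
block $-I$, which is admissible. A product with the drift or its transpose
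takes two queries to $U$.

We apply Theorem~\ref{thm:sum} to one block $Z$ of the exact answer, with an
absolute constant $C_0$ and with $\omega\le\Lambda^C$. Its conditions on $N$
and on the accuracy then hold once the constant in Theorem~\ref{thm:lower} is
large. In parts (b) and (c), $v$ is a standard Gaussian vector supported on
the first block. Since $\norm v\le3\sqrt n$ with probability at least
$\frac89$, the success probability is at least $\frac49>\frac13$.

By Lemma~\ref{lem:ellipse}, a bound of the form
\begin{equation}\label{eq:comp}
 a_0|s(\theta)|^{-2}I\preceq F(\theta)\preceq C'a_0|s(\theta)|^{-2}I
\end{equation}
implies \eqref{eq:peak} with $a=a_0/(9\sigma^2)$ and $C_0=18\pi C'$. We have
$\Lambda^{-1}\le\delta\le\sqrt{8\sigma/K}$. The condition
$\delta\le1/(40C_0)$ therefore holds when $\sigma/K$ is below an absolute
constant. The first two derivatives of $s$ are bounded by $\Lambda$.

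\emph{Part (c).} Take $r=\sigma=1$ and $L=-H$. Then $Z=L^{-1}v$ has $D=0$ and
$F=|s|^{-2}$. Theorem~\ref{thm:sum} and Lemma~\ref{lem:ellipse} give
$q\ge c/\delta\ge c\,Q(1)$.

\emph{Parts (a) and (b) when $h(1)<100$.} In this case
$Q(\sigma_*)\le CQ(1)\le C\sqrt K$. Take $r=\sigma=1$ and $L=-H$, but with
$\beta$ replaced by $0$. Then $s=1+\kappa(1-\cos\theta)$ and
$\delta=\kappa^{-1/2}$.

In (a) the covariance symbol is $F=\int_0^t\ee^{-2us}\dd u$. In (b) we have
$t=1+2\mu t\in[1,3]$ and $F=\ee^{-2ts}$. In both cases $F\ge\ee^{-9}$ for
$|\theta|\le\delta$, $F\le1/s$ and $\norm F_{C^2}\le C\Lambda^2$. Since
$\int_{-\pi}^\pi s^{-1}\dd\theta=2\pi/\sqrt{1+2\kappa}\le2\pi\delta$,
condition \eqref{eq:peak} holds. Hence $q\ge c\sqrt K$.

\emph{Parts (a) and (b) when $h(1)\ge100$.} Take
\[
 m=\lfloor\min\{h(1)/100,\,c_1K\}\rfloor,\qquad r=2m,\qquad\sigma=10^4r .
\]
Here $c_1$ is an absolute constant, so small that $\sigma\le K/8$ and that
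$\delta\le1/(40C_0)$ for $C_0=18\pi\cdot3600$. We may assume $K\ge1/c_1$, so
$m\ge1$. Since $\sigma\ge c\min\{\sigma_*,K\}$, Lemmas~\ref{lem:ellipse}
and~\ref{lem:geom}(i),(iv) give
\[
 r/\delta\ge c\,Q(\sigma)\ge c\,Q(\sigma_*).
\]
It remains to check that $L_2$ and $L_3$ are admissible and to prove
\eqref{eq:comp} with $C'\le3600$.

\emph{Admissibility.} The block diagonal parts in \eqref{eq:aug} are normal.
Their eigenvalues $-x+\ii y$ satisfy $1\le x\le3K/8$ and $|y|\le h(x)/8$, by
Lemma~\ref{lem:ellipse} and $2\pi m\le h(1)/8$. Let $-x'+\ii y'$ be within
$\frac14$ of such an eigenvalue. Then $\mu\le x'\le K/2$, and concavity gives
$h(x')\ge h(x)/2$. Therefore
\[
 |y'|\le h(x)/8+\tfrac14\le h(x)/4\le h(x')/2 ,
\]
and the point lies in $\Omega$ by Lemma~\ref{lem:geom}(iii). The off-diagonal
parts in \eqref{eq:aug} have norm $\frac14$ and $\Omega$ is convex, so $L_2$
and $L_3$ are admissible.

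\emph{An estimate in $L^2(0,t)$.} Let $\psi_\pm(u)=\ee^{u(\pm J-I)}e$. Its
components are $m^{-1/2}\ee^{-u}\cos\nu u$ and
$\pm m^{-1/2}\ee^{-u}\sin\nu u$, with $\nu$ on the diagonal of $\Theta$. The
functions $\sqrt2\cos\nu u$ and $\sqrt2\sin\nu u$ are orthonormal on every
interval of length $1$. Let $x\in\mathbb C^r$ be a unit vector and
$f=x^*\psi_\pm$. Since $t\ge1$ and $\norm{\pm J-I}\le\pi r$,
\begin{equation}\label{eq:f}
 \frac{\ee^{-1}}{\sqrt r}\le\norm f_{L^2}\le\frac{\sqrt2}{\sqrt r},\qquad
 \norm{f'}_{L^2}\le\pi\sqrt{2r},\qquad|f(0)|\le1 .
\end{equation}
Put $(T_sf)(u)=\int_0^u\ee^{-s(u-u')}f(u')\dd u'$. For $\re s\ge\sigma$ this
operator has norm at most $1/\sigma$ on $L^2(0,t)$. Integration by parts
gives $sT_sf=f-f(0)\ee^{-su}-T_sf'$. Consequently
\begin{equation}\label{eq:T}
 \norm{sT_sf-f}_{L^2}\le\frac1{\sqrt{2\sigma}}+\frac{\pi\sqrt{2r}}\sigma
 \le\frac1{100\sqrt r}.
\end{equation}
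Also $\partial_sT_s=-T_s^2$, so the symbols $F$ below satisfy
$\norm F_{C^2}\le\Lambda^C$.

\emph{Sampling.} Take $L=L_2$ and let $Z$ be the second block of $X_t$. The
$(2,1)$-block of $\ee^{uL_2}$ has symbol $\eta(T_{s(\theta)}\psi_+)(u)$. By
\eqref{eq:sol}, $Z$ has covariance $D\otimes I+F(U)$, where
\[
 D=\int_0^t\ee^{-2u}\dd u\;I,\qquad
 F=\eta^2\int_0^t(T_s\psi_+)(u)\,(T_s\psi_+)(u)^*\dd u .
\]
For a unit vector $x$ we have $x^*Fx=\eta^2\norm{T_s(x^*\psi_+)}_{L^2}^2$. By
\eqref{eq:f} and \eqref{eq:T}, this lies between $\frac1{25}$ and $4$ times
$\eta^2/(r|s|^2)$. Thus \eqref{eq:comp} holds with $a_0\ge\Lambda^{-C}$, and
Theorem~\ref{thm:sum} proves (a).

\emph{The exponential.} Take $L=L_3$, recall that $1\le t\le3$, and let $Z$
be the third block of $\ee^{tL_3}v$. The $(3,1)$-block of $\ee^{tL_3}$ has
symbol
\[
 Y(\theta)=\eta^2\int_0^t\psi_+(t-u)\,(T_{s(\theta)}\psi_-)(u)^T\dd u ,
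\]
so $Z$ has $D=0$ and $F=YY^*$. By \eqref{eq:f}, \eqref{eq:T} and the
Cauchy--Schwarz inequality, $sY/\eta^2$ is within $\sqrt2/(100r)$ in norm of
\[
 \int_0^t\psi_+(t-u)\psi_-(u)^T\dd u
 =\ee^{-t}\ee^{tJ}\int_0^t(\ee^{-uJ}e)(\ee^{-uJ}e)^T\dd u .
\]
The last integral lies between $I/r$ and $3I/r$, and $\ee^{tJ}$ is
orthogonal. The singular values of $Y$ therefore lie between $\frac1{30}$ and
$2$ times $\eta^2/(r|s|)$. Thus \eqref{eq:comp} holds with $C'=3600$ and
$a_0\ge\Lambda^{-C}$, and Theorem~\ref{thm:sum} proves (b).
\end{proof}

\end{document}
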